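# Loss of Privacy in the Static Average Consensus Problem with Integer Reference Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esteki and Kia showed that a dynamic average consensus algorithm, run on static real inputs, conceals the input of every agent that has an out-neighbor the malicious agent does not hear. We ask whether this guarantee survives when the inputs are known to lie in $\{0,\dots,M\}$, as ballots and counts do. We keep their model, in which messages are exact and the topology is known. On a unit-weight Erdős–Rényi network of $N$ agents with mean degree $d$, where $d/\log N\to\infty$ and $d\le N/2$, we find two sharp thresholds, each holding with probability tending to one. If $M\le(1-\varepsilon)d/2$, any single agent recovers all inputs in polynomial time, whatever they are, and the constant $1/2$ cannot be improved. For independent uniform inputs, full recovery persists up to $M=(1-\varepsilon)d$, whereas for $M\ge(1+\varepsilon)d$ no agent can determine the input of any other. The attack is a chip-firing procedure. With asymptotic in place of finite-time observation, it also defeats the additive noise method of Mo and Murray on the same networks.

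## 1 Introduction

We study a group of agents $\mathcal V=\{1,\dots,N\}$ that compute the average $r^{\rm avg}$ of their private reference values $r_1,\dots,r_N$ by broadcasting to their neighbors. Following Esteki and Kia [1], the adversary is a single passive member of the group.

**Definition 1 (Malicious agent).** A malicious agent $m$ executes the algorithm correctly. It knows the weighted graph, the stepsize, its own states and reference value, and the exact messages of its out-neighbors. If the reference values are confined to $\{0,\dots,M\}$, it also knows $M$. □

The usual way to prove privacy is to exhibit alternative reference values that would have produced the same messages. In [1] this is done for the algorithm of [2], recalled in (1) below, and the alternatives can be arbitrarily far from the truth. The additive noise method of Mo and Murray [3] protects agents under a similar neighborhood condition. Both guarantees concern real values. If the agents are counting ballots, an alternative protects nobody unless it is itself a vector of ballots. We therefore ask whether such alternatives exist and, when they do not, whether the true vector can be found efficiently.

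**Definition 2 (Indistinguishability and recovery).** Two reference vectors are *indistinguishable* to $m$ if, for suitable initial states, they give $m$ the same information. Agent $m$ *recovers* $r$ if a fixed procedure applied to its information returns $r$, whatever the initial states are. □

The closest reconstruction attacks that we know of need enough linear equations to determine their targets. El Mrini, Cyffers and Bellet [4] attack unmasked gossip, and Dekker, Erkin and Conti [5] combine repeated neighborhood sums. Yu, Ji, Bjerva and Li [6] use lattice reduction against secure aggregation with hidden weights. They require at least as many colluders as targets in the subgraph under attack. In our setting one agent has about $d$ equations in $N$ unknowns, where $d$ may be only slightly larger than $\log N$. Over the reals these equations determine no other agent's value.

That Boolean data can be disclosed by sums that are safe for real data is known from database auditing, where detecting disclosure is coNP-hard in general [7]. Integer vectors can also be recovered from very few measurements with independent continuous coefficients [8]. Our coefficients are dependent rational numbers generated by a graph with weights $0$ and $1$, so that result does not apply.

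Our starting point is that the change of reference values used in [1, Lemma 3.1] is a real multiple of a chip-firing move. This leads to three results.

- On weight-balanced digraphs with integer weights, we give a polynomial-time attack. It succeeds when the algebraic connectivity exceeds $2M$ times an arithmetic invariant $\tau_m$ (Theorem 3.3).
- In $G(N,p)$ with $C\log N/N\le p\le1/2$, with high probability $\tau_m=1$ for every $m$. Equivalently, the edges at any one vertex generate the sandpile group (Theorem 3.8).
- When moreover $pN/\log N\to\infty$, we locate the sharp thresholds for worst-case and for uniform data, and the attack reaches both (Theorem 3.9).

The second result requires control of a sparse Laplacian modulo all primes at once. Nguyen and Wood [9] treat all primes for $G(N,1/2)$, and Jung, Lee and Yu [10] treat fixed primes in the sparse range. Generation by a difference of two vertices is studied in [11]. We borrow two ideas from this literature: retaining only the primes that divide an already exposed minor [12], and comparing graphs that differ in one edge [11].

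## 2 Problem Setting

The network is a strongly connected, weight-balanced digraph on $N\ge2$ nodes, with no loops and with nonnegative integer weights $a_{ij}$. Agent $i$ hears $j$ when $a_{ij}>0$. The adjacency matrix is $A$, the Laplacian is given by $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$, and $d_{\max}$ is the largest weighted degree. We write $\lambda$ for the second smallest eigenvalue of $(L+L^\top)/2$, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The unit vectors are $e_i$, and $\mathbf 1_F$ is the indicator of a set $F$.

The algorithm of [1, 2] is
$$
\begin{aligned}
v(k+1)&=v(k)+\Delta Lx(k),\\
x(k+1)&=x(k)+\Delta\big(r-x(k)-Lx(k)-v(k)\big),
\end{aligned}\tag{1}
$$
with $v(0)=0$ and $x(0)$ arbitrary. Agent $i$ broadcasts $x_i(k)$. The stepsize lies in the stable range of [1, Section 2], so $0<\Delta<2$ and $x(k)\to r^{\rm avg}\mathbf 1$ for all $r$ and $x(0)$. In statements about running time, $\Delta$ and $x(0)$ are rational. "Polynomial" then refers to $N$, $d_{\max}$ and the bit length of $\Delta$ and the messages used.

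Let $S$ consist of $m$ and its out-neighbors, and let $H=\mathcal V\setminus S$ be the set of hidden agents. We regard $\mathbb R^H$ and $\mathbb Z^H$ as the vectors that vanish on $S$. Strong connectivity makes the principal submatrix $L_{HH}$ invertible, so we may define
$$
Br=r_S-L_{SH}L_{HH}^{-1}r_H,\qquad\text{for which}\qquad \ker B=L\mathbb R^H .
$$
Let $\tau_m$ be the largest invariant factor of the integer matrix $L_{\mathcal VH}$, with $\tau_m=1$ if $H$ is empty. The Smith normal form gives
$$
\tau_m\,(\mathbb Z^N\cap L\mathbb R^H)\subset L\mathbb Z^H. \tag{2}
$$
It also shows that $\tau_m=1$ exactly when the columns of $L_{\mathcal VH}$ are independent modulo every prime.

For an undirected graph, the sandpile group is $\{z\in\mathbb Z^N:\mathbf 1^\top z=0\}/L\mathbb Z^N$. Its quotient by the classes of $e_i-e_m$, $i\in S$, is the cokernel of $L_{H\mathcal V}$. Hence $\tau_m=1$ means that these classes generate the group.

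## 3 Privacy Preservation Analysis

We first identify what the messages disclose, in the spirit of the analysis of disclosed information in [3].

**Lemma 3.1 (The malicious agent learns exactly $Br$).** *Vectors $r,r'$ are indistinguishable to $m$ if and only if $r-r'\in L\mathbb R^H$. In that case every execution with $r$ is matched by one with $r'$. Moreover, $m$ can compute $Br$ in polynomial time from $x_S(0),\dots,x_S(N)$.*

*Proof.* The difference $(\tilde x,\tilde v)$ of two executions satisfies (1) with input $\tilde r=r-r'$. If $\tilde r=Lu$ with $u\in\mathbb R^H$, substitution shows that
$$
\tilde x(k)=(1-\Delta)^ku,\qquad \tilde v(k)=\big(1-(1-\Delta)^k\big)Lu
$$
is a solution. Here $\tilde x_S=0$ and $(Lu)_m=0$, so $m$ has the same information in both executions.

Conversely, suppose that $\tilde x_S(k)=0$ for $0\le k\le N$. With $z=\tilde x+\tilde v-\tilde r$ we have
$$
z(k+1)=(1-\Delta)z(k),\qquad \tilde x(k+1)=(I-\Delta L)\tilde x(k)-\Delta z(k).
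$$
Thus $y(k)=\tilde x(k+1)-(1-\Delta)\tilde x(k)$ obeys $y(k+1)=(I-\Delta L)y(k)$. It vanishes on $S$ for $k<N$, hence for all $k$ by the Cayley–Hamilton theorem. Consequently $\tilde x(k)\in\mathbb R^H$ and $\tilde v(k)\in L\mathbb R^H$ for all $k$.

The limit of $\tilde x(k)$ is a constant vector that vanishes on $S$, so it is zero. Since $z(k)\to0$, we obtain $\tilde r=\lim\tilde v(k)\in L\mathbb R^H$.

Finally, the messages up to time $N$ are known linear functions of $(r,x(0))$. By the above, any solution $(r',x'(0))$ of these equations has $Br'=Br$. ∎

It remains to find a bounded integer vector from its class modulo $L\mathbb Z^N$. For $i\in F\subset\mathcal V$, put $o_F(i)=\sum_{j\notin F}a_{ij}$. For an integer vector $w$ and $i\in F$,
$$
(Lw)_i\ge o_F(i)\ \text{ if }F=\arg\max w,\qquad (Lw)_i\le-o_F(i)\ \text{ if }F=\arg\min w. \tag{3}
$$
Call $r\in\{0,\dots,M\}^N$ *$M$-rigid* if every $F$ with $0<|F|\le N/2$ contains agents $i$ and $j$, possibly equal, with
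$$
o_F(i)>r_i,\qquad o_F(j)>M-r_j .
$$
Consider the following decoder for a vector $D\in\mathbb Z^N$.

1. Solve $Ly=\Pi D$ and replace $D$ by $D-L\lfloor y\rfloor$.
2. While some $D_i<0$, replace $D$ by $D+Le_i$.
3. While some $D_i>M$, replace $D$ by $D-Le_i$.

Steps 1 and 2 are adapted from the computation of reduced divisors by Baker and Shokrieh [13]. The use of extreme level sets as in (3) is standard in chip-firing.

**Lemma 3.2 (Decoding a rigid vector).** *If $r$ is $M$-rigid and $D\in r+L\mathbb Z^N$, the decoder returns $r$ after at most $12N^3d_{\max}$ moves.*

*Proof.* Rigidity for singletons gives $M<2d_{\max}$. After Step 1 we have $D=r^{\rm avg}\mathbf 1+L(y-\lfloor y\rfloor)$. Hence $D=r+Lw$ with $w$ integer and $\|Lw\|_\infty\le M+d_{\max}\le3d_{\max}$. Normalize $\min w=0$ and let $\Omega=\max w$. The Cauchy–Schwarz inequality along a path from a maximum to a minimum gives
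$$
\frac{\Omega^2}{2N}\le\frac12\sum_{i,j}a_{ij}(w_i-w_j)^2=w^\top Lw\le3Nd_{\max}\Omega .
$$
So $\Omega\le6N^2d_{\max}$. We maintain the identity $D=r+Lw$ during the moves.

In Step 2, $D_i<0$ implies $(Lw)_i<0$, and so $w_i<\max w$. The move raises $w_i$ by one without raising the maximum. The step therefore ends within $N\Omega$ moves. At its end, (3) gives $0\le D_i\le r_i-o_F(i)$ for all $i\in F=\arg\min w$, and rigidity forces $|F|>N/2$. After subtracting a constant, $w$ is nonnegative and has fewer than $N/2$ nonzero entries.

In Step 3, $D_i>M$ implies $(Lw)_i>0$, and so $w_i\ge1$. The move lowers $w_i$ by one. Thus $w$ stays nonnegative, its support does not grow, and the step ends within $N\Omega$ moves.

Suppose that $w\ne0$ at the end. Then $F=\arg\max w$ has fewer than $N/2$ members, and $M\ge D_j\ge r_j+o_F(j)$ for all $j\in F$. This contradicts rigidity. Hence $w=0$ and $D=r$. ∎

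**Theorem 3.3 (A sufficient condition for total loss of privacy).** *Let $r\in\{0,\dots,M\}^N$. If $\tau_mr$ is $(\tau_mM)$-rigid, then $m$ recovers $r$ in polynomial time from the first $N+1$ rounds of (1). This holds for every such $r$ when $\tau_mM<\lambda/2$.*

*Proof.* Agent $m$ computes $Br$ by Lemma 3.1. It then computes $\tau_m$ and some integer solution $D$ of $BD=Br$. Both tasks reduce to Smith normal forms, which are computable in polynomial time [14]. By (2), $\tau_mD\in\tau_mr+L\mathbb Z^N$, and Lemma 3.2 with bound $\tau_mM$ yields $\tau_mr$.

For the last assertion, let $0<|F|\le N/2$. Then
$$
\sum_{i\in F}o_F(i)=\mathbf 1_F^\top L\mathbf 1_F\ge\lambda|F|(1-|F|/N)\ge\lambda|F|/2 .
$$
So some $i\in F$ has $o_F(i)>\tau_mM$, which gives rigidity. ∎

The invariant $\tau_m$ can be large even on excellent expanders (see Section 4). We next show that it equals $1$ on random networks. The following estimate is used throughout.

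**Lemma 3.4 (Sampling a subspace).** *Let $V\subset\mathbb F^I$ be a subspace of dimension $c\ge1$ over any field, each of whose nonzero vectors has at least $s$ nonzero entries. Let $\xi\in\{0,1\}^I$ have independent Bernoulli$(p)$ entries, where $p\le1/2$. Then*

1. $\mathbb P(\xi^\top u=0\text{ for all }u\in V)\le2^{-c}+e^{-ps}$;
2. $\mathbb P(\text{some nonzero }u\in V\text{ vanishes on }\operatorname{supp}\xi)\le2^ce^{-ps/2}$.

*Proof.* Let $X$ contain each coordinate independently with probability $\theta$, and let $\rho$ be the dimension of the restriction of $V$ to $X$. Generate $X$ by independent rate-one exponential clocks, stopped at time $-\log(1-\theta)\ge\theta$.

While the restriction has dimension below $c$, some nonzero $u\in V$ vanishes on the current set. Adding any of the at least $s$ coordinates in its support raises the dimension. By memorylessness, $\rho$ stochastically dominates $\min(c,P)$, where $P$ is Poisson with mean $\theta s$. Note that $\mathbb E\,2^{-P}=e^{-\theta s/2}$.

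Part 2 follows from Markov's inequality with $\theta=p$. For part 1, take $\theta=2p$ and obtain $\xi$ by tossing fair coins on $X$. Given $X$, the orthogonality conditions determine $\rho$ of the coins from the others. The probability is therefore at most $\mathbb E\,2^{-\rho}\le2^{-c}+e^{-ps}$. ∎

In Lemmas 3.5–3.7 the graph is $G\sim G(n,p)$ with unit weights and $C_0\log n/n\le p\le1/2$, where $C_0$ is a sufficiently large absolute constant. An event is *negligible* if it has probability $O(n^{-10})$. Disconnectedness is negligible.

For a prime $q$, let $K_q$ be the kernel of $L$ over $\mathbb F_q$. It contains the constant vectors. If $\dim K_q\ge2$, then $q$ divides the number of spanning trees, by the matrix-tree theorem. That number is at most $n^n$, so on a connected graph
$$
\text{at most }n^2\text{ primes have }\dim K_q\ge2,\text{ and each is at most }n^n. \tag{4}
$$

**Lemma 3.5 (Kernel vectors have large support).** *There is an absolute $\delta>0$ such that, outside a negligible event, for every prime $q$ each nonzero $u\in K_q$ has more than $\delta n$ nonzero entries.*

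*Proof.* Take $\delta\le1/6$, and suppose that $u\in K_q$ has support $I$ of size $s$, with $1\le s\le\delta n$. The matrix $T=A_{I^cI}$ annihilates $u_I$ modulo $q$. For fixed $I$, its entries are independent.

Suppose first that $s\le2/p$. No row of $T$ can contain exactly one $1$. A given row does so with probability $sp(1-p)^{s-1}\ge sp/16$. The union bound over $I$ gives $\sum_{s\ge1}n^se^{-spn/32}$, which is negligible.

Now let $s>2/p$. Choose a set $J$ of at most $2s$ rows that spans the row space of $T$ over both $\mathbb Q$ and $\mathbb F_q$. Let $\rho$ be the rational rank of the submatrix $T_J$ formed by these rows. Let $g$ be the gcd of its $\rho\times\rho$ minors, with $g=1$ if $\rho=0$. Call $\mathbb Q$ and the fields $\mathbb F_\ell$, for primes $\ell\mid g$, the *candidates*. They depend only on $T_J$, and there are at most $n^2$ of them because $1\le g\le s!$.

We claim that, over some candidate, $\ker T_J$ equals $\ker T$ and contains a vector with no zero entry. If $q\mid g$, use $\mathbb F_q$ and $u_I$. Otherwise $T_J$ has rank $\rho$ modulo $q$. Its integer kernel is a direct summand of $\mathbb Z^I$ of rank $s-\rho$, so it reduces onto the kernel modulo $q$. A lift of $u_I$ then proves the claim over $\mathbb Q$.

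Fix $I$ and $J$ and expose $T_J$. For each candidate, select a vector of $\ker T_J$ with no zero entry, if one exists. At least $n/2$ rows of $T$ remain unexposed. By Lemma 3.4 with $c=1$, each annihilates a given selected vector with probability at most $1/2+e^{-2}<2/3$. The total probability is at most
$$
n^2\Big(\sum_{j\le2\delta n}\binom nj\Big)^2(2/3)^{n/2},
$$
which is exponentially small when $\delta$ is small enough. ∎

Set $\eta=1/30$ and $c_1=\lceil(8/\eta)\log_2n\rceil+1$.

**Lemma 3.6 (Few kernel vectors vanish on a large set).** *Outside a negligible event, $\dim\{u\in K_q:u_W=0\}<c_1$ for every prime $q$ and every set $W$ with $|W|\ge\eta n$.*

*Proof.* Fix a prime $q\le n^n$, a set $W$ with $|W|\ge\eta n$, and a diagonal matrix $E$ with entries in $\{0,\dots,n-1\}$. Put $I=W^c$ and $L'=E-A$. Fixing $E$ removes the dependence of the diagonal on the edges.

Consider the event that the kernel $V$ of $L'_{\mathcal VI}$ over $\mathbb F_q$ has dimension at least $c_1$, and that all its nonzero vectors have support larger than $\delta n$. By (4) and Lemma 3.5, it suffices to sum the probability of this event over the at most $2^nn^{2n}$ choices of $(q,W,E)$. We distinguish two cases.

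*Case 1: $L'_{II}$ has corank at least $\eta n/2$.* A symmetric matrix has an invertible principal submatrix whose order is its rank. Let $L'_{JJ}$ be one, and put $R=I\setminus J$. The Schur complement vanishes, so
$$
L'_{RR}=L'_{RJ}(L'_{JJ})^{-1}L'_{JR}.
$$
For fixed $J$, this prescribes every edge indicator inside $R$ in terms of other edges. Since $|R|\ge\eta n/2$, the case has probability at most $2^n\exp(-\eta^2pn^2/10)$ for large $n$.

*Case 2: the corank is below $\eta n/2$.* Then some set $J\subset W$ of fewer than $\eta n/2$ rows cuts $\ker L'_{II}$ down to $V$. For fixed $J$, the space $\ker L'_{I\cup J,I}$ is independent of the rows of $A_{W\setminus J,I}$, and each of those rows must annihilate it. By Lemma 3.4, the case has probability at most
$$
2^n\big(2^{-c_1}+e^{-p\delta n}\big)^{\eta n/2}.
$$

For large $C_0$ both bounds are at most $2^nn^{-4n}$, so their sum over $(q,W,E)$ is negligible. ∎

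**Lemma 3.7 (All kernels are small).** *With probability $1-O(n^{-3})$, every prime $q$ satisfies $\dim K_q\le c_2:=c_1+1+5\log_2n$.*

*Proof.* Call a pair $f=\{i,j\}$ *separated* for $(G,q)$ if $u_i\ne u_j$ for some $u\in K_q$. Toggling the edge $f$ produces a graph $G'$ with Laplacian $L\pm bb^\top$, where $b=e_i-e_j$.

Suppose that $u$ separates $f$. Multiplying $(L\pm bb^\top)y=0$ by $u^\top$ gives $b^\top y=0$. Hence $K_q(G')=K_q(G)\cap b^\perp$. The dimension drops by one, and $f$ is not separated for $(G',q)$.

Give $f$ the weight $w_G(f)=|a_{ij}-p|$. Then
$$
\mathbb P(G)\,w_G(f)=\mathbb P(G')\,w_{G'}(f). \tag{5}
$$
The weights are independent, lie in $[0,1]$, and have mean $\mu=2p(1-p)\ge p$. Let $\mathcal A$ be the event that:

- $G$ is connected and satisfies the conclusion of Lemma 3.6;
- the total weight of all pairs is at least $\mu n^2/3$;
- for every partition of the nodes into classes of size below $\eta n$, the pairs inside classes have total weight at most $\mu n^2/9$.

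For a fixed partition the last sum has mean at most $\mu n^2/60$. By Chernoff's bound, it exceeds $\mu n^2/9$ with probability at most $2^{-\mu n^2/9}$. There are at most $n^n$ partitions, and the second condition also follows from Chernoff's bound. So $\mathcal A^c$ is negligible.

Suppose that $G\in\mathcal A$ and $\dim K_q\ge c_1+1$. Being unseparated is an equivalence relation on the nodes, and the vectors of $K_q$ that vanish on one class have codimension one in $K_q$. By Lemma 3.6, every class has size below $\eta n$. Thus the unseparated pairs weigh at most $\mu n^2/9$, and the separated pairs weigh at least $2\mu n^2/9$.

For $k\ge2$, let $\nu_k=\sum_q\mathbb P(G\in\mathcal A,\ \dim K_q=k)$. By (4), $\nu_k\le n^2$. For $k\ge c_1+2$, sum (5) over all $(G,f,q)$ such that $G\in\mathcal A$, $\dim K_q=k$ and $f$ is separated. The map to $(G',f,q)$ is injective, so
$$
\tfrac29\mu n^2\,\nu_k\le\tfrac19\mu n^2\,\nu_{k-1}+n^4\,\mathbb P(\mathcal A^c).
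$$
The last term covers $G'\notin\mathcal A$. For each such $G'$ there are at most $n^2$ pairs $f$. For each pair there are at most $n^2$ primes, by (4) applied to the connected graph $G$.

It follows that $\nu_k\le\nu_{k-1}/2+O(n^{-6})$, and hence $\nu_{c_1+1+j}\le n^22^{-j}+O(n^{-6})$. Summing $\nu_k$ over $c_2<k\le n$ proves the lemma. ∎

**Theorem 3.8 (One neighborhood generates the sandpile group).** *There is an absolute constant $C$ such that, for $C\log N/N\le p\le1/2$, with probability $1-O(N^{-2})$ the graph $G(N,p)$ is connected and $\tau_m=1$ for every $m$.*

*Proof.* Fix $m$ and put $n=N-1$. If $\tau_m>1$, then for some prime $q$ there is a nonzero $u\in\mathbb F_q^N$ with $u_S=0$ and $Lu=0$. The edges at $m$ contribute nothing to $Lu$. So $u$ restricts to a nonzero vector of $K_q(G-m)$ that vanishes on the neighbors of $m$.

Expose $G-m$ first. With probability $1-O(n^{-3})$ it is connected and satisfies Lemmas 3.5 and 3.7. The neighbors of $m$ form an independent Bernoulli$(p)$ subset of its nodes. Primes with $\dim K_q(G-m)=1$ matter only if this subset is empty. By (4) and part 2 of Lemma 3.4, the conditional probability of failure is at most
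$$
e^{-pn}+n^22^{c_2}e^{-p\delta n/2}.
$$
Neither $c_2=O(\log n)$ nor $\delta$ depends on $C$, so this is $O(n^{-3})$ for large $C$. A union bound over $m$ completes the proof. ∎

Theorems 3.3 and 3.8 lead to our main statement.

**Theorem 3.9 (Sharp thresholds for the privacy of algorithm (1)).** *Let the network be $G(N,p)$ with unit weights, where $p\le1/2$ and $d=pN$ satisfies $d/\log N\to\infty$. Fix $\varepsilon\in(0,1)$ and let $M=M(N)$. Each statement below holds with probability tending to one, simultaneously for all choices of $m$.*

*(a) If $M\le(1-\varepsilon)d/2$, then $m$ recovers every $r\in\{0,\dots,M\}^N$ in polynomial time from the first $N+1$ rounds.*

*(b) If $M\ge(1+\varepsilon)d/2$, then $\{0,\dots,M\}^N$ contains two indistinguishable vectors that differ at every agent other than $m$.*

*Now let $r$ be uniform on $\{0,\dots,M\}^N$ and independent of the network.*

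*(c) If $M\le(1-\varepsilon)d$, then $m$ recovers $r$ by the same procedure.*

*(d) If $M\ge(1+\varepsilon)d$, then for every $i\ne m$ some $r'\in\{0,\dots,M\}^N$ with $r'_i\ne r_i$ is indistinguishable from $r$.*

*Proof.* On $\mathbf 1^\perp$, the Laplacian is a sum of independent positive semidefinite matrices of norm at most $2$, and its mean is $dI$. The matrix Chernoff bound [15, Theorem 1.1] gives
$$
\mathbb P(\|L-d\Pi\|>\gamma d)\le2Ne^{-\gamma^2d/6},\qquad 0<\gamma<1 .
$$
Taking $\gamma=(12\log N/d)^{1/2}\to0$, we have with high probability
$$
\|L-d\Pi\|\le\gamma d. \tag{6}
$$
In particular, $\lambda$ and all degrees are $(1+o(1))d$. By Theorem 3.8, with high probability every $\tau_m$ equals $1$.

(a) Since $M<\lambda/2$, this follows from Theorem 3.3.

(b) Fix $m$ and expose its edges. Except with exponentially small probability, we can choose $F\subset H$ with $|F|=\lfloor(1/2-\varepsilon/4)N\rfloor$. Put $z=L\mathbf 1_F$. For $i\ne m$, the variable $|z_i|$ is binomial with mean between $d/5$ and $(1/2+\varepsilon/4)d$. Chernoff's bound and a union bound over $(m,i)$ give $1\le|z_i|\le(1+\varepsilon)d/2$ for all $i\ne m$. By Lemma 3.1, the positive and negative parts of $z$ are the required vectors.

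(c) We show that $r$ is $M$-rigid. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability
$$
\frac{\#\{i:r_i\ge t\}}N\le1-\frac t{M+1}+o(1)\quad\text{uniformly for }0\le t\le M. \tag{7}
$$
Suppose that a set $F$ of size $\alpha N$, with $0<\alpha\le1/2$, satisfies $o_F(i)\le r_i$ for all $i\in F$. Applying (6) to $\mathbf 1_F$ gives
$$
\sum_{i\in F}\big(o_F(i)-(1-\alpha)d\big)^2\le\gamma^2d^2|F|.
$$
So at least $(1-\gamma)\alpha N>0$ agents have $r_i\ge t:=(1-\alpha-\sqrt\gamma)d$. In particular $t\le M$, and (7) yields
$$
(1-\gamma)\alpha\le1-\frac{1-\alpha}{1-\varepsilon}+o(1)\le\alpha-\frac\varepsilon2+o(1).
$$
The error terms do not depend on $F$, so this is impossible for large $N$. The same argument applies to $M\mathbf 1-r$, which is also uniform. Hence $r$ is $M$-rigid, and Theorem 3.3 applies.

(d) Expose $r$ first, and put
$$
Z=\{j:r_j=M\},\qquad U=\{h:(1+\varepsilon/2)d\le r_h<M\}.
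$$
Define $\omega\to\infty$ by $4^\omega=(d/\log N)^{1/2}$. We have $\mathbb E|Z|\le1/p$, and $|U|$ is binomial with mean at least $(\varepsilon/4-o(1))N$. So with high probability $|Z|\le\omega/p$ and $|U|\ge\varepsilon N/5$.

Fix $m$ and $i\notin Z\cup\{m\}$. For $h\in U\setminus\{m,i\}$, consider the event that $h$ is adjacent to $i$ and to no member of $Z\cup\{m\}$. These events involve disjoint sets of edges, so they are independent. Each has probability at least $p(1-p)^{|Z|+1}\ge p4^{-\omega}/2$. The probability that none occurs is at most $\exp(-\varepsilon\sqrt{d\log N}/12)=o(N^{-2})$. Thus such an $h$ exists for all these pairs $(m,i)$.

Since $h\in H$, the vector $r'=r-Le_h$ is indistinguishable from $r$, and $r'_i=r_i+1$. It lies in $\{0,\dots,M\}^N$, because the degree of $h$ is at most $r_h$ and no neighbor of $h$ is in $Z$. For $i\in Z\setminus\{m\}$, apply the same argument to $M\mathbf 1-r$. ∎

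**Remark 3.1 (Comparison with real reference values).** The vector $z$ in the proof of (b) does not depend on $M$, and its real multiples change every other agent's value by arbitrary amounts. So on these networks all agents are private in the sense of [1], although by (a) every ballot is disclosed to every agent. □

One may hope to restore privacy by adding perturbation signals. The next result rules this out for a class of broadcast algorithms with exact convergence.

**Theorem 3.10 (Locally cancelling perturbations do not restore privacy).** *Consider an algorithm whose agreement states satisfy*
$$
x(k)\to r^{\rm avg}\mathbf 1,\qquad x(k)+LY(k)\to r, \tag{8}
$$
*where $Y_i(k)$ is a known function of the messages broadcast by agent $i$ up to time $k$. Under the hypotheses on the network and the data in Theorem 3.3, 3.9(a) or 3.9(c), agent $m$ can compute estimates that equal $r$ for all sufficiently large $k$. In the last two cases this holds with probability tending to one.*

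*Proof.* Since $BL_{\mathcal VH}=0$, (8) gives
$$
x_m(k)B\mathbf 1+BL_{\mathcal VS}Y_S(k)\to Br .
$$
Agent $m$ knows the left side. The vector $(\det L_{HH})Br$ is integral, so rounding gives $Br$ exactly for all large $k$. The attack of Theorem 3.3 uses the messages only through $Br$. ∎

**Remark 3.2 (Algorithms covered).** In the method of [3] with weight matrix $I-\Delta L$, the agents broadcast $y(k)=x(k)+\zeta(k)$ and set $x(k+1)=(I-\Delta L)y(k)$, starting from $x(0)=r$. The partial sums of each agent's noise $\zeta_i$ tend to zero almost surely. So (8) holds almost surely with $Y(k)=\Delta\sum_{j<k}y(j)$.

Two variants in [1] are also covered whenever they converge to the average. In the first, a signal $\Delta f(k)$ is added to the second line of (1), with $\sum_{j\le k}(1-\Delta)^{k-j}f(j)\to0$. Then $x+v-r\to0$, and we take $Y(k)=\Delta\sum_{j<k}x(j)$. The second is the initialization-free algorithm of [1, Remark 3.1], which also broadcasts $v$. There we take $Y=-v$.

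Protocols that exchange independent masks on individual links, such as [16], are outside the scope of the theorem. □

## 4 Demonstration Examples

The following examples have unit weights and can be checked by hand.

*Total disclosure at degree four.* Place $N\ge7$ agents on a ring and join each to the two nearest agents on either side. Every agent other than $m$ has a hidden neighbor, so all real reference values are private by [1, Lemma 3.1].

Suppose that $Lu=0$ modulo a prime and that $u$ vanishes at $i-2,i-1,i,i+1$. The equation at $i$ forces $u_{i+2}=0$. Since $S$ consists of five consecutive agents, $u_S=0$ forces $u=0$, and so $\tau_m=1$.

Now let $0<|F|\le N/2$. If the complement of $F$ contains a run of at least two consecutive agents, the member $i$ of $F$ just before a maximal such run has $o_F(i)\ge2$. Otherwise $F$ and its complement alternate, and $o_F(i)=2$ on $F$. Every binary vector is therefore $1$-rigid. By Theorem 3.3, an agent with four neighbors recovers all $N$ ballots, however large $N$ is.

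*Rigidity cannot be omitted.* On an ordinary cycle with $N\ge5$, the same propagation gives $\tau_m=1$. For adjacent hidden agents $i$ and $i+1$, however, the nonzero entries of $L(e_i+e_{i+1})$ are $(-1,1,1,-1)$. The ballots $0110$ and $1001$ at these four positions are indistinguishable.

*The arithmetic invariant cannot be omitted.* The complete bipartite graph $K_{n,n}$ with $n\ge3$ has $\lambda=n$. Two other agents $i,j$ on the side of $m$ are hidden, and $L(e_i-e_j)=n(e_i-e_j)$. Exchanging their ballots is therefore invisible to $m$, although $M=1<\lambda/2$. Expansion alone does not imply Theorem 3.9(a).

## 5 Conclusion

We examined whether the privacy of algorithm (1) extends from real reference values to integers in $\{0,\dots,M\}$. On unit-weight random networks with $\log N\ll d\le N/2$, one agent recovers all the data when $M$ is below a sharp threshold. The threshold is $d/2$ for worst-case data and $d$ for uniform data, and a polynomial-time decoder attains both. Broadcast perturbations that satisfy (8) do not prevent recovery.

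The attack uses the exact-message model of [1, 3]. It needs $Br$ to an accuracy better than $1/(2\det L_{HH})$, and we make no claim about implementations of lower precision. Above the thresholds we prove that exact values cannot be identified, which does not exclude statistical inference about them.

## References

[1] A.-S. Esteki and S. S. Kia, "Deterministic privacy preservation in static average consensus problem," arXiv:2012.04213, 2020.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," *Int. J. Robust Nonlinear Control*, 2015.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Automatic Control*, 2017.

[4] A. El Mrini, E. Cyffers, and A. Bellet, "Privacy attacks in decentralized learning," arXiv:2402.10001, 2024.

[5] F. W. Dekker, Z. Erkin, and M. Conti, "Topology-based reconstruction prevention for decentralised learning," arXiv:2312.05248, 2023.

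[6] W. Yu, C. Ji, J. Bjerva, and Q. Li, "When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning," arXiv:2609.08476, 2026.

[7] J. Kleinberg, C. Papadimitriou, and P. Raghavan, "Auditing Boolean attributes," *J. Comput. System Sci.*, 2003.

[8] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *NeurIPS*, 2018.

[9] H. H. Nguyen and M. M. Wood, "Local and global universality of random matrix cokernels," arXiv:2210.08526, 2022.

[10] J. Jung, J. Lee, and M. Yu, "Sharp threshold for universality of cokernels of classical random matrix models over the $p$-adic integers," arXiv:2603.12879, 2026.

[11] D. Brandfonbrener, P. Devlin, N. Friedenberg, Y. Ke, S. Marcus, H. Reichard, and E. Sciamma, "Two-vertex generators of Jacobians of graphs," arXiv:1708.03069, 2017.

[12] H. H. Nguyen and M. M. Wood, "Random integral matrices: universality of surjectivity and the cokernel," *Invent. Math.*, 2022.

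[13] M. Baker and F. Shokrieh, "Chip-firing games, potential theory on graphs, and spanning trees," *J. Combin. Theory Ser. A*, 2013.

[14] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM J. Comput.*, 1979.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[16] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794, 2018.
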